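# Likelihood Ratio Ordering of Consecutive Order Statistics from Heterogeneous Observations: A Pairwise Criterion and the Modified Proportional Hazard Rate Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask when consecutive order statistics of one heterogeneous sample increase in the likelihood ratio order. First, for modified proportional hazard rate (MPHR) observations joined by a strict, twice continuously differentiable Archimedean generator $\psi$, the second-order statistic dominates the minimum for all parameter values if and only if $-\psi'$ is log-concave. Second, for independent absolutely continuous observations, all order statistics are likelihood ratio ordered as soon as the minimum and maximum of each pair are. This extends the theorem of Bapat and Kochar and covers every independent MPHR sample, and every independent sample with log-concave densities. Finally, for independent absolutely continuous observations, the ordering holds under all changes of their individual locations and scales if and only if $1/F$ and $1/(1-F)$ are convex for each marginal distribution $F$.

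**Keywords:** Second-order statistic; Likelihood ratio order; Archimedean copula; Modified proportional hazard rate model; Bi-$s^*$-concavity.

**MSC:** Primary 60E15; Secondary 62G30, 90B25.

## 1. Introduction

Write $X_{1:n}\le\dots\le X_{n:n}$ for the order statistics of $X_1,\dots,X_n$. If the $X_i$ are component lifetimes, then $X_{1:n}$ is the lifetime of the series system and $X_{2:n}$ is that of the fail-safe system. If they are bids in a second-price reverse auction, these are the winning bid and the price paid. Shaked and Shanthikumar (2007) survey the stochastic orders used to compare such variables.

Comparisons within one sample have a long history. Boland, El-Neweihi and Proschan (1994) proved that $X_{k:n}\le_{\rm hr}X_{k+1:n}$ for arbitrary independent lifetimes. The likelihood ratio order is more delicate. Bapat and Kochar (1994) obtained $X_{k:n}\le_{\rm lr}X_{k+1:n}$ for independent observations satisfying $X_1\le_{\rm lr}\dots\le_{\rm lr}X_n$. Ma (1998) and Hu, Zhu and Wei (2001) gave related comparisons, again under ordering assumptions on the observations. Under dependence even the hazard rate order can fail (Navarro and Shaked, 2006). For identical marginals, Li and Fang (2015) and Islam and Gupta (2024) compared the extremes with their neighbours under Archimedean and Archimax copulas.

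The MPHR model of Balakrishnan, Barmalzan and Haidari (2018) combines proportional hazards with the tilt of Marshall and Olkin (1997). We write $X_i\sim MPHR(\alpha_i,\lambda_i;\overline F)$ if
$$
\overline F_i(t)=\frac{\alpha_i\overline F^{\lambda_i}(t)}{1-(1-\alpha_i)\overline F^{\lambda_i}(t)},\qquad \alpha_i,\lambda_i>0 .
$$
Niu (2022) compared the second-order statistics of two such samples, independent or joined by a log-concave Archimedean generator, with one of the two parameters held constant across components. The proof of Theorem 3 there uses the factorization
$$
\overline F_{X_{2:n}}=\overline F_{X_{1:n}}\Big(1+\sum_i F_i/\overline F_i\Big),
$$
which displays the hazard rate order between the series and fail-safe systems. Is the ratio of their *densities* also monotone? When both parameters vary, the marginal survival functions can cross, so the theorem of Bapat and Kochar gives no answer. We know of no earlier treatment of this question.

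For independent observations the answer is yes, for all ranks and all parameters. The reason is a general principle: for independent absolutely continuous variables, it suffices to check subsamples of size two. This principle also applies to normal observations with arbitrary means and variances, and it identifies exactly the distributions whose locations and scales can be chosen freely. Under Archimedean dependence with a smooth strict generator, we find the exact condition on the generator for the first two ranks.

Section 2 collects definitions and two lemmas. Section 3 treats dependent observations and Section 4 independent ones; neither section relies on the other. Section 5 concludes.

## 2. Preliminaries

The words "increasing" and "decreasing" are meant in the weak sense, and all marginal distributions are absolutely continuous.

**Definition 1.** Let $X$ and $Y$ have densities $f$ and $g$. We write $X\le_{\rm lr}Y$ if $g/f$ is increasing, that is, if $f(s)g(t)\ge f(t)g(s)$ for all $s<t$ outside a Lebesgue null set.

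Equivalently, $P(X\in I)P(Y\in J)\ge P(X\in J)P(Y\in I)$ whenever the interval $I$ lies to the left of the interval $J$; see Dümbgen and Mösching (2022). The order is therefore invariant under continuous, strictly increasing transformations.

For $t_1<t_2<t_3$, let $[u,v,w]$ denote the determinant with rows $(u(t_r),v(t_r),w(t_r))$, $r=1,2,3$. Taking adjacent intervals gives
$$
X\le_{\rm lr}Y\ \Longrightarrow\ [1,F_X,F_Y]\ge0. \tag{1}
$$
The inequality in (1) is preserved under pointwise limits. Also, $w$ is convex if and only if $[1,t,w]\ge0$ for all triples.

The MPHR baseline is assumed to have a positive density on $(0,\infty)$, with $F(0)=0$. After applying the transformation $-\log\overline F$, we may take $\overline F(t)=e^{-t}$. Then
$$
\frac{F_i(t)}{\overline F_i(t)}=\frac{e^{\lambda_it}-1}{\alpha_i},\qquad t>0. \tag{2}
$$

**Definition 2.** $\mathcal P$ is the class of absolutely continuous distribution functions $F$ such that $1/F$ is convex on $\{F>0\}$ and $1/\overline F$ is convex on $\{F<1\}$.

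These are the bi-$s^*$-concave distributions with $s^*=-1$ of Laha, Miao and Wellner (2021). By their Proposition 1, $\mathcal P$ contains every distribution whose density $f$ has $f^{-1/2}$ convex. In particular, it contains every distribution with a log-concave density.

**Definition 3.** A *smooth strict generator* in dimension $n$ is a continuous function $\psi:[0,\infty)\to(0,1]$ with $\psi(0)=1$ and $\psi(\infty)=0$, twice continuously differentiable on $(0,\infty)$, such that $\psi(\sum_{i=1}^n\phi(v_i))$ is a copula, where $\phi=\psi^{-1}$.

Such a $\psi$ is convex (McNeil and Nešlehová, 2009), and hence $\psi'<0$.

For a finite set $E$, vectors $x,y\in[0,1]^E$ and an integer $m\ge0$, put
$$
\pi_x(A)=\prod_{l\in A}x_l\prod_{l\in E\setminus A}(1-x_l),\qquad P_m(x)=\sum_{|A|=m}\pi_x(A),
$$
$$
K_m(x,y)=\sum_{|A|=|B|=m}\frac{\pi_x(A)\pi_y(B)}{1+|A\setminus B|}\ \ge 0,
$$
where $A$ and $B$ range over subsets of $E$. A superscript, as in $x^{(l)}$ or $x^{(ij)}$, deletes the indicated coordinates.

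**Lemma 1.** For all $x,y\in[0,1]^E$,
$$
P_m(x)P_{m+1}(y)-P_{m+1}(x)P_m(y)=\sum_{l\in E}(y_l-x_l)\,K_m(x^{(l)},y^{(l)}).
$$

*Proof.* Expand $\sum_l y_l(1-x_l)K_m(x^{(l)},y^{(l)})$. Its terms are multiples of $\pi_x(A)\pi_y(C)$ with $|A|=m$ and $|C|=m+1$. A given pair $(A,C)$ occurs once for each $l\in C\setminus A$, through $B=C\setminus\{l\}$, with weight $1/(1+|A\setminus C|)$. Since $|C\setminus A|=1+|A\setminus C|$, its total weight is one. The sum therefore equals $P_m(x)P_{m+1}(y)$.

The function $K_m$ is symmetric in its two arguments, because $|A\setminus B|=|B\setminus A|$. Interchange $x$ and $y$, subtract, and use $y_l(1-x_l)-x_l(1-y_l)=y_l-x_l$. ∎

On the diagonal, $K_m(x,x)$ is the classical positive expansion of $P_m^2-P_{m-1}P_{m+1}$; see Hardy, Littlewood and Pólya (1952, §2.22).

**Lemma 2.** For $z\ge0$, we have $1-(1+z)e^{-z}\le z/3$.

*Proof.* We must show that $(1-z/3)e^z\le1+z$. Dropping negative terms of the power series gives
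$$
(1-z/3)e^z\le 1+\frac{2z}3+\frac{z^2}6-\frac{z^4}{72}.
$$
The right side is at most $1+z$ because $12z-z^3\le16<24$. ∎

## 3. Likelihood ratio order of second-order statistics from dependent and heterogeneous observations

In this section the joint survival function is $\psi\big(\sum_i\phi(\overline F_i(t_i))\big)$. Put $u_i(t)=\phi(\overline F_i(t))$ and $U=\sum_iu_i$. Then
$$
\overline F_{X_{1:n}}=\psi(U),\qquad \overline F_{X_{2:n}}=\sum_{i=1}^n\psi(U-u_i)-(n-1)\psi(U). \tag{3}
$$

**Theorem 1.** Let $n\ge2$, and let $X_i\sim MPHR(\alpha_i,\lambda_i;\overline F)$, $i=1,\dots,n$, have an Archimedean survival copula with smooth strict generator $\psi$. Then $X_{1:n}\le_{\rm lr}X_{2:n}$ for all choices of $\alpha_i,\lambda_i>0$ if and only if $-\psi'$ is log-concave on $(0,\infty)$.

*Proof.* Set
$$
D=-\psi',\qquad \rho=-D'/D\ge0,\qquad \chi=D/\psi,\qquad \omega=D/(1-\psi).
$$
Log-concavity of $D$ means that $\rho$ is increasing.

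*Sufficiency.* Suppose that $\rho$ is increasing. Then $D(y)=\int_y^\infty\rho D\ge\rho(y)\psi(y)$. Since $D$ is decreasing, we also have $1-\psi(y)\ge yD(y)$. Hence
$$
\rho\le\chi,\qquad \chi'=\chi(\chi-\rho)\ge0,\qquad \omega(y)\le1/y. \tag{4}
$$

Let a dot denote differentiation with respect to $\log t$, and define
$$
h_i=\dot u_i>0,\quad H=\sum_ih_i,\quad w_i=\frac{h_i}H,\quad \eta_i=\frac{\dot h_i}{h_i},\quad r_i=\frac{D(U-u_i)}{D(U)}.
$$
By (3), the ratio of the density of $X_{2:n}$ to that of $X_{1:n}$ is
$$
R=\sum_i(1-w_i)r_i-(n-1).
$$
We have $\dot w_i=\sum_jw_iw_j(\eta_i-\eta_j)$ and
$$
\dot r_i=r_i\big\{\rho(U)H-\rho(U-u_i)(H-h_i)\big\}\ge \rho(U)\,r_ih_i .
$$
It follows that
$$
\dot R\ge\sum_{i<j}w_iw_j\big\{\rho(U)H(r_i+r_j)-(\eta_j-\eta_i)(r_j-r_i)\big\}.
$$
Each summand is symmetric in $i$ and $j$. Label a given pair so that $u_i\le u_j$, and put $T=(r_j-r_i)/(r_j+r_i)\in[0,1)$. Since $H\ge h_i+h_j$, it suffices to prove
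$$
T\eta_j\le\rho(U)h_j\qquad\text{and}\qquad -T\eta_i\le\rho(U)h_i. \tag{5}
$$

Consider any index $l$, and write $z=\lambda_lt$. By (2), the log-odds of $X_l$ equals both $\log\{(e^z-1)/\alpha_l\}$ and $\log\{(1-\psi(u_l))/\psi(u_l)\}$. Differentiating gives
$$
\kappa_l:=\frac z{1-e^{-z}}=(\chi+\omega)(u_l)\,h_l .
$$
Now $\chi+\omega=D/\{\psi(1-\psi)\}$ has logarithmic derivative $\chi-\rho-\omega$. A second differentiation therefore gives
$$
\eta_l=(\rho-\chi+\omega)(u_l)\,h_l+\delta_l,\qquad \delta_l=\frac{\dot\kappa_l}{\kappa_l}=1-\frac z{e^z-1}\ge0 .
$$
By Lemma 2, $\delta_l/\kappa_l=\{1-(1+z)e^{-z}\}/z\le1/3$. Together with (4), this yields
$$
-\chi(u_l)h_l\ \le\ \eta_l\ \le\ \Big(\rho-\tfrac23\chi+\tfrac43\omega\Big)(u_l)\,h_l\ \le\ \Big(\frac{\rho(u_l)}3+\frac4{3u_l}\Big)h_l. \tag{6}
$$

Next, $\log(r_j/r_i)=\int_{U-u_j}^{U-u_i}\rho\le u_j\rho(U)$, so
$$
T=\tanh\Big(\tfrac12\log\frac{r_j}{r_i}\Big)\le\min\Big\{1,\frac{u_j\rho(U)}2\Big\}.
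$$
The upper bound in (6) now gives $T\eta_j\le(\frac13+\frac23)\rho(U)h_j$, which is the first inequality in (5).

For the second, note that $U-u_j\ge u_i$ and that $\chi$ is increasing. Hence
$$
T\le1-\frac{r_i}{r_j}=\frac1{D(U-u_j)}\int_{U-u_j}^{U-u_i}\rho D\le\frac{\rho(U)}{\chi(U-u_j)}\le\frac{\rho(U)}{\chi(u_i)} .
$$
The lower bound in (6) completes the proof of (5). Thus $R$ is increasing.

*Necessity.* Apply (1) to $X_{1:n}$ and $X_{2:n}$, and let $\lambda_3,\dots,\lambda_n\to0$. Then $u_3,\dots,u_n\to0$, and (3) together with column operations gives
$$
\big[1,\,-\psi(u_1+u_2),\,-\psi(u_1)-\psi(u_2)\big]\ge0 .
$$
Fix $y>0$ and choose $\alpha_2,\lambda_2$ so that $u_2(1)=y$. Take $\alpha_1=e^{\lambda_1}$ and $t_r=1+s_r/\lambda_1$ with $s_1<s_2<s_3$, and let $\lambda_1\to\infty$. By (2),
$$
u_2(t_r)\to y,\qquad u_1(t_r)\to\phi\big(1/(1+e^{s_r})\big).
$$
The latter limits can be any increasing triple in $(0,\infty)$. Therefore $[1,-\psi(x+y),-\psi(x)]\ge0$ for all such triples in the variable $x$.

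This says that $-\psi(x)$ is a convex function of $-\psi(x+y)$. Its slope $D(x)/D(x+y)$ is then increasing in $x$, which means that $\rho(x)\le\rho(x+y)$. ∎

**Example 1.** The examples of Niu (2022) use the families
$$
\psi(x)=e^{(1-e^x)/\theta}\qquad\text{and}\qquad \psi(x)=e^{1-(1+x)^\theta}\quad(\theta\ge1).
$$
For these, $\rho(x)$ equals $e^x/\theta-1$ and $\theta(1+x)^{\theta-1}-(\theta-1)/(1+x)$, respectively, and both are increasing. So the ordering holds whenever $\theta$ gives an $n$-dimensional copula. For the Clayton generator $(1+x)^{-1/\theta}$ with $\theta>0$, the function $\rho$ is strictly decreasing, and the ordering fails for some MPHR parameters.

**Remark 1.** By (4), our condition implies that $\psi$ is log-concave, which is the assumption in Niu (2022). That assumption alone is insufficient here, even for identical marginals. Let
$$
m(x)=2-\arctan(x-2),\qquad \psi(x)=\exp\Big(-\int_0^x\frac{dv}{m(v)}\Big).
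$$
Then $\chi=1/m$ is increasing and $\rho=(1+m')/m\ge0$, so $\psi$ is a log-concave bivariate generator. For $n=2$ and $u_1=u_2=u$, we have $R=D(u)/D(2u)-1$. Its derivative has the sign of $2\rho(2u)-\rho(u)$. This is negative at $u=1$, because $\rho(2)=0<\rho(1)$.

## 4. Likelihood ratio order of order statistics from independent and heterogeneous observations

Under independence, all ranks can be handled at once, with no assumption of smooth densities or common support.

**Theorem 2.** Let $X_1,\dots,X_n$ be independent and absolutely continuous. If
$$
\min(X_i,X_j)\le_{\rm lr}\max(X_i,X_j)\qquad\text{for all } i\ne j, \tag{7}
$$
then
$$
X_{1:n}\le_{\rm lr}X_{2:n}\le_{\rm lr}\dots\le_{\rm lr}X_{n:n}. \tag{8}
$$
Consequently, (7) is necessary and sufficient for the order statistics of every subsample to be likelihood ratio ordered.

*Proof.* Fix $s<t$ and write
$$
a_i=f_i(s),\qquad b_i=f_i(t),\qquad x_i=F_i(s)\le y_i=F_i(t).
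$$
Let $1\le k\le n-1$ and $m=k-1$. The density $g_k$ of $X_{k:n}$ satisfies $g_k(s)=\sum_ia_iP_m(x^{(i)})$ and $g_k(t)=\sum_jb_jP_m(y^{(j)})$. Hence
$$
\Delta:=g_k(s)g_{k+1}(t)-g_k(t)g_{k+1}(s)=\sum_{i,j}a_ib_jB_{ij},
$$
where
$$
B_{ij}=P_m(x^{(i)})P_{m+1}(y^{(j)})-P_{m+1}(x^{(i)})P_m(y^{(j)}).
$$
For $i\ne j$, put $K_{ij}=K_{ji}=K_m(x^{(ij)},y^{(ij)})\ge0$. Lemma 1 gives
$$
B_{ii}=\sum_{j\ne i}(y_j-x_j)K_{ij}.
$$

Now let $i\ne j$. Since $P_m$ and $P_{m+1}$ are symmetric functions, we may align $x^{(i)}$ with $y^{(j)}$ by matching $x_j$ with $y_i$, and $x_l$ with $y_l$ for $l\ne i,j$. In Lemma 1, the first match contributes $(y_i-x_j)K_{ij}$. Every other match contributes a nonnegative amount, because $y_l\ge x_l$. Thus
$$
B_{ij}\ge(y_i-x_j)K_{ij}.
$$
Collecting the terms that belong to each pair, we obtain
$$
\Delta\ge\sum_{i<j}K_{ij}\Delta_{ij}, \tag{9}
$$
where
$$
\Delta_{ij}=a_ib_i(y_j-x_j)+a_jb_j(y_i-x_i)+a_ib_j(y_i-x_j)+a_jb_i(y_j-x_i). \tag{10}
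$$

The maximum of $X_i$ and $X_j$ has density $f_{\max}=f_iF_j+f_jF_i$, and their minimum has density $f_{\min}=f_i+f_j-f_{\max}$. Expanding shows that
$$
\Delta_{ij}=f_{\min}(s)f_{\max}(t)-f_{\min}(t)f_{\max}(s).
$$
By (7), all the $\Delta_{ij}$ are nonnegative for $s<t$ outside a single null set. So (9) proves (8). The last assertion follows because (7) passes to subsamples, and pairs are themselves subsamples. ∎

The next theorem gives two ways of verifying (7).

**Theorem 3.** Let $X_1,\dots,X_n$ be independent and absolutely continuous. Suppose that each pair $i\ne j$ satisfies at least one of the following conditions:

(i) $X_i$ and $X_j$ are comparable in the likelihood ratio order;

(ii) $F_i,F_j\in\mathcal P$.

Then (8) holds.

*Proof.* By Theorem 2 it suffices to show that $\Delta_{12}\ge0$ under either condition. We take $s<t$ among the points where $F_1'=f_1$ and $F_2'=f_2$.

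(i) Suppose that $X_2\le_{\rm lr}X_1$. Then $a_2b_1\ge a_1b_2$ for $s<t$ outside a null set. Also $F_2\ge F_1$, so $y_2\ge x_1$. By (10),
$$
\Delta_{12}\ge a_1b_2(y_1-x_2+y_2-x_1)\ge0 .
$$

(ii) If $y_1\ge x_2$ and $y_2\ge x_1$, every term in (10) is nonnegative. By symmetry, we may therefore assume that $x_1\le y_1<x_2\le y_2$. Put
$$
u=\frac{1-y_1}{1-x_1},\quad v=\frac{x_2}{y_2},\quad w=uv,\quad L=y_2-x_1,\quad d=x_2-y_1,\quad c_i=\frac{y_i-x_i}{t-s}.
$$
The functions $1/\overline F_1$ and $1/F_2$ are finite and convex on a neighbourhood of $[s,t]$. Comparing their chord slopes with their derivatives at the endpoints gives
$$
c_1\ge ua_1,\qquad b_1\ge uc_1,\qquad a_2\ge vc_2,\qquad c_2\ge vb_2 .
$$
It follows that $b_1c_2\ge wb_2c_1$, $a_2c_1\ge wa_1c_2$ and $a_2b_1\ge w^2a_1b_2$. Since $(t-s)(c_1+c_2)=L-d$, we get
$$
\begin{aligned}
\Delta_{12}&=(t-s)(a_1b_1c_2+a_2b_2c_1)+a_2b_1L-a_1b_2d\\
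&\ge a_1b_2\{w(L-d)+w^2L-d\}\\
&=a_1b_2(1+w)(wL-d).
\end{aligned}
$$
Finally, $wL\ge d$ is equivalent to $Q(x_1,y_2)\ge Q(y_1,x_2)$, where
$$
Q(x,y)=\frac{y-x}{(1-x)y}=1-\frac{x}{1-x}\cdot\frac{1-y}{y}.
$$
This holds because $Q$ is decreasing in $x$ and increasing in $y$. ∎

**Remark 2.** When every pair satisfies (i), Theorem 3 is the theorem of Bapat and Kochar (1994). Condition (ii) requires no relation between the observations.

**Corollary 1.** Let $X_i\sim MPHR(\alpha_i,\lambda_i;\overline F)$, $i=1,\dots,n$, be independent. Then (8) holds for all $\alpha_i,\lambda_i>0$.

*Proof.* By (2), the function $1/F_i(t)=1+\alpha_i/(e^{\lambda_it}-1)$ is convex on $(0,\infty)$. The function $1/\overline F_i(t)=1+\max\{e^{\lambda_it}-1,0\}/\alpha_i$ is convex on $\mathbb R$. Hence $F_i\in\mathcal P$, and Theorem 3 applies. ∎

**Example 2.** Take $(\alpha_1,\lambda_1)=(1/4,1)$ and $(\alpha_2,\lambda_2)=(1,2)$. The odds $4(e^t-1)$ and $e^{2t}-1$ cross at $t=\log3$, so $X_1$ and $X_2$ are not even stochastically ordered. Nevertheless, every independent MPHR sample with the same baseline that contains them satisfies (8).

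We now show that $\mathcal P$ is exactly the right class when locations and scales are free. A single comparison, such as that of the fail-safe system with the series system, already forces membership.

**Theorem 4.** Fix $n\ge2$ and $k\in\{1,\dots,n-1\}$. Let $Z_1,\dots,Z_n$ be independent with absolutely continuous distribution functions $G_1,\dots,G_n$, and put $X_i=\mu_i+\sigma_iZ_i$. The following are equivalent:

(i) $X_{k:n}\le_{\rm lr}X_{k+1:n}$ for all $\mu_i\in\mathbb R$ and $\sigma_i>0$;

(ii) (8) holds for all $\mu_i\in\mathbb R$ and $\sigma_i>0$;

(iii) $G_1,\dots,G_n\in\mathcal P$.

*Proof.* The class $\mathcal P$ is closed under changes of location and scale, so (iii) implies (ii) by Theorem 3. Clearly (ii) implies (i). Assume (i). By symmetry, it is enough to show that $G_1\in\mathcal P$.

Send $k-1$ of the locations $\mu_3,\dots,\mu_n$ to $-\infty$ and the other $n-k-1$ to $+\infty$. The distribution functions of $X_{k:n}$ and $X_{k+1:n}$ converge to $F_1+F_2-F_1F_2$ and $F_1F_2$. By (1) and column operations,
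$$
\big[1,\ F_1+F_2,\ (F_1-\gamma)(F_2-\gamma)\big]\ge0\qquad\text{for every constant }\gamma .
$$

Choose a point $z$ with $0<G_2'(z)<\infty$, and take
$$
\gamma=G_2(z),\qquad F_1=G_1,\qquad F_2(t)=G_2(z+\varepsilon t).
$$
Divide the last column by $\varepsilon G_2'(z)$ and let $\varepsilon\downarrow0$. This gives
$$
\big[1,\ G_1,\ t(G_1-\gamma)\big]\ge0 .
$$
The admissible points $z$ carry the whole distribution $G_2$, so $\gamma$ can be taken arbitrarily close to $0$ and to $1$. In these two limits we obtain
$$
[1,G_1,tG_1]\ge0\qquad\text{and}\qquad[1,\overline G_1,t\overline G_1]\ge0 .
$$
Divide the rows by $G_1(t_r)$ and by $\overline G_1(t_r)$, respectively, and permute the columns cyclically. The result is $[1,t,1/G_1]\ge0$ on $\{G_1>0\}$ and $[1,t,1/\overline G_1]\ge0$ on $\{G_1<1\}$. Hence $G_1\in\mathcal P$. ∎

**Example 3.** Independent normal observations with arbitrary means and positive variances satisfy (8). So does any independent sample that mixes normal, logistic, uniform and Cauchy observations.

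For Student's distribution $G$ with $\nu$ degrees of freedom, $f^{-1/2}$ is proportional to $(1+t^2/\nu)^{(\nu+1)/4}$, which is convex when $\nu\ge1$. When $\nu<1$, the increasing function $1/\overline G(t)$ grows like $t^\nu$ and cannot be convex. Thus independent Student observations satisfy (8) for all locations and scales if and only if each has at least one degree of freedom.

## 5. Concluding remarks

For independent absolutely continuous observations, the likelihood ratio ordering of consecutive order statistics follows from the ordering within pairs. It holds throughout the MPHR model, and $\mathcal P$ is the exact class for free locations and scales.

The ordering has a direct reading in auctions. Given that a randomly selected bid equals $t$, its rank is $k$ with probability $g_k(t)/\sum_if_i(t)$. So (8) says that this rank increases with $t$ in the likelihood ratio order, however asymmetric the bidders are.

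Under Archimedean dependence, Theorem 1 settles only the comparison of $X_{1:n}$ with $X_{2:n}$, and only for smooth strict generators. The exact condition for higher ranks remains open.
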